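# The Minimax Cost of Safe Data Collection for Offline and Online Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that experiments must often keep its cumulative performance close to that of a production policy. The cost of this requirement is known for particular models and unfavorable production policies. We determine it for every finite feedback model, every convex set of side information, and every production policy with a positive safety margin. The error of the learned policy and the regret during learning are each characterized by a one-round design problem. For any fixed number of constraints, the bounds match up to logarithmic factors and, for regret, an additive $\sqrt T$. The safety margin enters the gap only through its logarithm, and the dimension of the model does not enter it at all. In the design problems, each constraint is checked under a single reference model. We show how to turn such designs into an algorithm that is safe under the unknown true model. As an application, we obtain the minimax rates of tabular conservative bandits in closed form for every production policy.

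## 1. Introduction

Online platforms improve their policies by experimenting on live traffic, and an experiment that performs much worse than production is likely to be shut down. Zhu and Kveton (2021) therefore asked how to collect the most useful data while retaining a fraction $\alpha$ of the production policy's reward. They optimized a variance proxy over logging policies that are safe for all rewards in a box or an ellipsoid. They then applied such designs repeatedly to obtain a safe bandit algorithm.

Behind their work lies a more basic question: *given a production policy and what is known about the environment, how well can any safe procedure learn?* Three difficulties stand in the way of an answer.

- **Challenge 1. Structure:** Side information changes both which experiments are safe and which are worth running. A fixed variance proxy does not capture the second effect.
- **Challenge 2. The Production Policy:** A randomized production policy already explores. Bounds that use only its expected reward can greatly overstate the cost of safety.
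- **Challenge 3. Certification:** The learner does not know which policies are safe. The usual remedy is to cover estimation error with a safety margin $\epsilon$. This costs a power of $1/\epsilon$, whether or not the problem requires it.

### 1.1. Main Contributions

- **Characterization:** We define two design values, $\mathsf E$ and $\mathsf C$. For every convex model, $\mathsf E$ characterizes the minimax error of safe policy learning (Theorem 4), and $\mathsf C$ characterizes the minimax safe regret (Theorem 7). Several affine constraints are allowed, and they need not involve the reward.
- **Algorithm:** We give a betting procedure that converts designs safe under reference models into a run that is safe, with high probability, under the true model (Theorem 2). Its overhead is polylogarithmic in $1/\epsilon$.
- **Explicit Rates:** Consider $K$ tabular actions, and let $M_k$ be the mass that the production policy puts on its $k$ least likely actions. Up to logarithms, the minimax regret is
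$$\min\Big\{T,\ \sqrt{KT}+\max_{k<K}\min\Big\{\frac{k}{1-\alpha},\sqrt{\frac{kT}{M_k}}\Big\}\Big\},$$
and the minimax error is this quantity divided by $T$ (Corollary 8).

### 1.2. Additional Related Works

**Safety in Learning:** Wu et al. (2016) showed that conservative bandits with a default action have minimax regret $\tilde\Theta(\sqrt{KT}+K/\epsilon)$. Extensions cover linear models (Kazerouni et al. 2017), reinforcement learning (Yang et al. 2022), regression oracles (Deb et al. 2024), and general cumulative constraints (Liu et al. 2021). Their worst-case bounds are polynomial in the inverse margin.

Müller et al. (2025) allow constant expected loss against a baseline that gives every action probability at least $p$. They prove a lower bound of order $\sqrt{T/p}$ for one such baseline, and match it up to logarithms for stochastic rewards. Qiao et al. (2026) give matching worst-case bounds for safe selection from an unstructured library. We know of no earlier characterization of safe learning that is tight separately for each convex model and each production policy.

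**Complexity of Exploration:** Without constraints, exploration is governed by the decision-estimation coefficient (DEC) of Foster et al. (2021, 2023). For convex classes, the gap in that theory is logarithmic in the number of decisions (Foster et al. 2022, Chen et al. 2024). A recent preprint, *Decision-Entropy Modulus* (2027), treats convex offline bandits with a given logging policy.

When the constraints are vacuous and there is one reference model, our $\mathsf E$ is the constrained PAC DEC. Our $\mathsf C$ is a finite-horizon relative of the program of Graves and Lai (1997). What is new here is the way safety enters these quantities and the proof that they remain tight.

**Techniques:** Choosing a design and an estimator together is the exploration-by-optimization method of Lattimore and Szepesvári (2020). Our bets are versions of the Hellinger tests for convex hypotheses of Le Cam and Birgé; see Goldenshluger et al. (2015). Doubling the permitted risk follows the phased aggression idea of Even-Dar et al. (2008). We combine these through a new constraint, which caps the expected winnings of the bets by the unknown safety margin.

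## 2. Problem Formulation

**Notations:** Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal Y$ a finite set of outcomes. A policy is a distribution on $\mathcal A$, and $\Pi$ is the set of policies. Functions of actions are extended linearly to policies. The supremum of the empty set is $0$. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants.

**Safe Data Collection Setup:** The side information is a compact convex set $\Theta$ in a Euclidean space, containing the unknown parameter $\theta$. Action $a$ produces an outcome $y\sim P_\theta(\cdot\mid a)$, where $P_\theta$ is affine in $\theta$. The reward is a known function $\rho(a,y)\in[0,1]$. We write $\mathbb E_{\theta,\pi}$ for expectation over $a\sim\pi$ and $y\sim P_\theta(\cdot\mid a)$, and set $V_\theta(\pi)=\mathbb E_{\theta,\pi}\rho$.

There are $m\ge1$ *margins* $s^i_\theta(a)\in[-1,1]$, each a known affine function of $\theta$. The known production policy $\pi_0$ satisfies $s^i_\theta(\pi_0)\ge\epsilon$ for all $i$ and $\theta$, where $\epsilon\in(0,1]$ is known.

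In round $t$, an algorithm chooses $\pi_t$ from the history and a random seed. It draws $a_t\sim\pi_t$ and observes $y_t$ and $r_t=\rho(a_t,y_t)$. The run is *safe* if
$$\sum_{k\le t}s^i_\theta(\pi_k)\ge0\qquad\text{for all }t\le T\text{ and }i\le m.\tag{1}$$

The *conservative constraint* is the case $m=1$, $s_\theta(\pi)=V_\theta(\pi)-\alpha V_\theta(\pi_0)$. Its margin is $\epsilon=(1-\alpha)\min_\theta V_\theta(\pi_0)$, which we assume positive.

Any reward in $[0,1]$ can be replaced by a coin with the same mean. The setup therefore covers bounded rewards whose mean vector lies in a given convex set. Boxes, ellipsoids, and linear, Lipschitz or concave reward functions are examples. It also covers contextual bandits with finitely many contexts: take $\mathcal A$ to be the policy class and $\theta$ the joint law of contexts and rewards.

**Objective:** For an output policy $p$, let $\operatorname{gap}_\theta(p)=\max_aV_\theta(a)-V_\theta(p)$. For online learning, let
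$$V^*_\theta=\max\{V_\theta(\pi):s^i_\theta(\pi)\ge0\ \forall i\},\qquad \text{regret}=\max_{0\le t\le T}\sum_{k\le t}\big(V^*_\theta-V_\theta(\pi_k)\big).$$
Under the conservative constraint the best action is safe, so this is the usual regret at time $T$.

Let $\mathrm{Reg}(T,\delta)$ be the infimum of all $R$ such that some algorithm, for every $\theta\in\Theta$, is safe and has regret at most $R$ with probability at least $1-\delta$. Define $\mathrm{Err}(T,\delta)$ in the same way, using the gap of a policy returned after round $T$. Throughout, $T\ge2$ and $0<\delta\le1/(20m)$.

### 2.1. Two Safe Design Problems

We measure information by the squared Hellinger distance
$$h_\pi(\theta,\phi)=\sum_a\pi(a)\Big(1-\sum_y\sqrt{P_\theta(y\mid a)P_\phi(y\mid a)}\Big)\in[0,1].$$
It is jointly convex in $(\theta,\phi)$, and its square root satisfies the triangle inequality. Comparison with total variation gives, for every $n>0$,
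$$|V_\theta(\pi)-V_\phi(\pi)|\le\sqrt{2h_\pi(\theta,\phi)}\le\sqrt n\,\big(1/n+h_\pi(\theta,\phi)\big).\tag{2}$$

A *panel* $\Phi=(\phi_1,\dots,\phi_m)\in\Theta^m$ assigns one reference model to each constraint. Let $\bar\phi$ be its average, and put
$$\mathcal S(\Phi)=\{\pi:s^i_{\phi_i}(\pi)\ge0\ \forall i\},\qquad h_\pi(\theta,\Phi)=\frac1m\sum_ih_\pi(\theta,\phi_i).$$
The set $\mathcal S(\Phi)$ contains $\pi_0$. Convexity and the triangle inequality give, for every $\theta$,
$$h_\pi(\theta,\bar\phi)\le h_\pi(\theta,\Phi),\qquad h_\pi(\bar\phi,\Phi)\le4h_\pi(\theta,\Phi).\tag{3}$$

For real $n>0$, define
$$\mathsf E(n)=\sup_{\Phi}\ \inf_{\pi\in\mathcal S(\Phi),\,p\in\Pi}\ \sup\big\{\operatorname{gap}_\theta(p):h_\pi(\theta,\Phi)\le1/n\big\},\tag{4}$$
$$\mathsf C(n)=\sup_{\Phi,\ v\in\mathbb R}\ \inf_{\pi\in\mathcal S(\Phi)}\ \sup_{\theta:\,V^*_\theta\ge v}\ \frac{(v-V_\theta(\pi))_+}{1/n+h_\pi(\theta,\Phi)}.\tag{5}$$

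In (4), the policy $p$ must be good for every model that $n$ samples from $\pi$ cannot separate from the panel. In (5), we pay the shortfall below a target $v$ until the data separate $\theta$ from the panel or $n$ rounds have passed. The function $\mathsf C$ is nondecreasing.

When $m=1$, the design need only be safe for a single model. With more constraints, separate models are necessary.

**Example 1.** Take actions $0,1,2$ with rewards $0,1,1$ and uninformative outcomes. Let $\Theta=[-1,1]$, let $\pi_0$ play action $0$, and let $\epsilon\le1/6$. The two margins are $\epsilon+x$ and $\epsilon-x$, where
$$x=\big[(1-\theta)\pi(1)-(1+\theta)\pi(2)\big]/3.$$
Each $\theta$ admits a safe policy of reward $1$, so panels with $\phi_1=\phi_2$ contribute nothing to (5). The panel $(1,-1)$ forces $\pi(1)+\pi(2)\le3\epsilon$. Hence $\mathsf C(T)\ge T/2$.

## 3. Safe Exploration by Betting

Both upper bounds use the same procedure. Its inputs are a nonempty convex set $U\subseteq\Theta$, convex *hypotheses* $U_1,\dots,U_N\subseteq U$, and *scores* $f_j(\theta,\pi,p)$. Each score is affine in $\theta$ for fixed $(\pi,p)$, and affine in $(\pi,p)$ for fixed $\theta$. We assume that
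$$\forall\,\Phi\in U^m\ \ \exists\,\pi\in\mathcal S(\Phi),\ p\in\Pi:\quad f_j(\theta,\pi,p)\le h_\pi(\theta,\Phi)\quad\forall j,\ \theta\in U_j.\tag{6}$$

The next lemma removes the panel from this assumption.

**Lemma 1.** *Assume (6). For any stakes $w^i_j\ge0$, there are $\pi,p\in\Pi$ and bets $u^i_j:\mathcal A\times\mathcal Y\to[1/2,2]$ such that*
$$\sum_jw^i_j\,\mathbb E_{\theta,\pi}[u^i_j-1]\le s^i_\theta(\pi)\qquad\forall i,\ \theta\in U,\tag{7}$$
$$\frac1m\sum_i\mathbb E_{\theta,\pi}[1/u^i_j]\le1-\tfrac12f_j(\theta,\pi,p)\qquad\forall j,\ \theta\in U_j.\tag{8}$$

The proof is in Appendix A, which also shows that (7)–(8) is a convex feasibility problem. By (8), a large score makes bets on a true hypothesis win. By (7), winnings are evidence of accumulated margin. The learner can thus monitor its unknown safety budget through an observable wealth.

**The SafeBet Algorithm:** Given $\zeta\in(0,1)$, let
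$$J=\lceil\log_2(T/\epsilon)\rceil+1,\qquad L=\log(2mJ/\zeta).$$
Play $\pi_0$ in round $1$. For each constraint $i$, initialize wealths $W^i_j=1/N$, a level $\ell_i=0$, and a reference wealth $\bar W^i=1$. Write $W^i=\sum_jW^i_j$. In each round $t\ge2$, do the following.

**Step 1. Compute the Design:** Find $(\pi_t,p_t,u)$ satisfying (7)–(8) with stakes
$$w^i_j=\frac{2^{\ell_i}\epsilon}{L}\cdot\frac{W^i_j}{\bar W^i+W^i}.$$

**Step 2. Explore:** Play $\pi_t$ and multiply each $W^i_j$ by $u^i_j(a_t,y_t)$.

**Step 3. Raise the Stakes:** For each $i$ with $W^i\ge e^{2L}\bar W^i$, set $\bar W^i\leftarrow W^i$ and increase $\ell_i$ by one.

**Theorem 2.** *Assume (6). If $\theta\in U$, then SafeBet is safe with probability at least $1-\zeta$. If $\theta\in U_j$, then with probability at least $1-2\zeta$ it is safe and*
$$\sum_{k=2}^tf_j(\theta,\pi_k,p_k)\le\Lambda_0:=2\log(N/\zeta)+6JL\qquad\text{for all }t\le T.$$

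*Proof Sketch.* Level $\ell$ risks at most $2^\ell\epsilon$ of the budget, and ends only after gaining that much. The budget cannot exceed $T$, so there are at most $J$ levels. This bounds the wealth, which in turn bounds the total score. Appendix B gives the full proof. ∎

**Parameters for the Applications:** We set
$$I=\lceil4\log T\rceil+1\le7\log T,\qquad \zeta=\frac{\delta}{3I},\qquad Q=\Big\lceil\frac{2(m+1)T}{\epsilon}\Big\rceil.$$
We will always have $N\le(K(Q+1))^{m+1}$. Both $J$ and $L$ are then $O(\log(mT/(\epsilon\delta)))$. We can therefore fix a universal constant $c_0$ such that
$$\Lambda:=c_0\,m\Big(\log K+\log^2\frac{mT}{\epsilon\delta}\Big)\ \ge\ 500\,\Lambda_0.\tag{9}$$

## 4. From Safe Algorithms to Safe Designs

Both lower bounds extract a design from an arbitrary safe algorithm. As in lower bounds for the DEC, we run the algorithm under a reference model and average its policies. To make the average safe, we stop just before the panel would object.

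Let $\mathcal F_t$ be generated by the seed and the first $t$ rounds. For a panel $\Phi$, let $\tau_0$ be the first $t\in\{0,\dots,T-1\}$ such that $\sum_{k\le t+1}s^i_{\phi_i}(\pi_k)<0$ for some $i$. Set $\tau_0=T$ if there is none. This is a stopping time because $\pi_{t+1}$ is $\mathcal F_t$-measurable.

**Lemma 3.** *Suppose an algorithm is safe with probability at least $1-\delta$ under every model. Fix a panel $\Phi$ and a stopping time $\tau_1\le T$. Let $\tau=\min\{\tau_0,\tau_1\}$ and $\bar\tau=\mathbb E_{\bar\phi}\tau$. There is $\pi\in\mathcal S(\Phi)$ with $\mathbb E_{\bar\phi}\sum_{t\le\tau}\pi_t=\bar\tau\pi$ such that, for all $\theta\in\Theta$ and $E\in\mathcal F_\tau$,*
$$\mathbb P_{\bar\phi}(\tau<\tau_1)\le4m\delta+48m\bar\tau\,h_\pi(\theta,\Phi),\tag{10}$$
$$\mathbb P_{\bar\phi}(E)\le4\mathbb P_\theta(E)+12\bar\tau\,h_\pi(\theta,\Phi).\tag{11}$$

The proof is in Appendix C.

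## 5. Application I: Policy Learning from Collected Data

**Theorem 4.** *If $T\ge\Lambda\log T$, then*
$$\frac{\mathsf E(200mT)}{\lceil\log_2K\rceil}\ \le\ \mathrm{Err}(T,\delta)\ \le\ 4\,\mathsf E\Big(\frac{T}{\Lambda\log T}\Big)+\frac4T.$$
*The lower bound holds for every $T$.*

No regularity of the function $\mathsf E$ is assumed. The proof uses two consequences of convexity, proved in Appendix D. The first is a form of the Hyers–Ulam (1952) argument for approximately convex functions.

**Lemma 5.** *Let $B\subseteq\Theta$ be convex. Suppose that for any two models in $B$, some policy has gap at most $\Delta$ under both. Then some policy has gap at most $\Delta\lceil\log_2K\rceil$ throughout $B$.*

**Lemma 6.** *Let $\mathsf E(n)<\Delta\le D$ and $p_0\in\Pi$, and put $U=\{\theta:\operatorname{gap}_\theta(p_0)\le D\}$. For every $\Phi\in U^m$ there are $\pi\in\mathcal S(\Phi)$ and $p\in\Pi$ with*
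$$\operatorname{gap}_\theta(p)\le\Delta+8Dn\,h_\pi(\theta,\Phi)\qquad\forall\theta\in U.$$

### 5.1. Proof of Theorem 4

**Lower Bound:** Take an algorithm that, under every model, is safe and returns $\hat\pi$ with gap at most $\Delta$ with probability at least $1-\delta$. Fix $\Phi$ and apply Lemma 3 with $\tau_1=T$. The set
$$B=\{\theta:h_\pi(\theta,\Phi)\le1/(200mT)\}$$
is convex. Let $\theta,\theta'\in B$.

By (10), $\mathbb P_{\bar\phi}(\tau<T)\le0.44$. By (11), the event $\{\tau=T,\ \operatorname{gap}_\theta(\hat\pi)>\Delta\}$ has $\mathbb P_{\bar\phi}$-probability at most $0.26$, and the same holds for $\theta'$. These bounds sum to less than one, so some policy has gap at most $\Delta$ under both models. Lemma 5 now gives $\mathsf E(200mT)\le\Delta\lceil\log_2K\rceil$.

**Upper Bound:** Let $n=T/(\Lambda\log T)$ and $\Delta=\mathsf E(n)+1/T$. We maintain a policy $p_0$ whose gap is at most $D$, starting with $p_0=\pi_0$ and $D=1$.

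While $D\ge4\Delta$, run a fresh copy of SafeBet for $\lfloor T/I\rfloor$ rounds. Use the convex set $U$ of Lemma 6, one hypothesis $U_a=U$ for each action, and the scores
$$f_a(\theta,\pi,p)=\frac{V_\theta(a)-V_\theta(p)-\Delta}{8Dn}.$$
Lemma 6 verifies (6). By (9), the number of rounds after the first is
$$t=\lfloor T/I\rfloor-1\ge T/(2I)\ge n\Lambda/14\ge32n\Lambda_0.$$

Let $\bar p$ be the average of the $p_k$ in these rounds. Apply Theorem 2 to a best action of the true model. With probability at least $1-2\zeta$, the phase is safe and
$$\operatorname{gap}_\theta(\bar p)\le\Delta+8Dn\Lambda_0/t\le D/2.$$
Replace $(p_0,D)$ by $(\bar p,D/2)$.

There are at most $\log_2T\le I$ phases. After the last one, play $\pi_0$ until time $T$ and return $p_0$. Do the same if $U$ becomes empty, which can happen only after a failure. With probability at least $1-\delta$, the final gap is below $4\Delta$ and every phase satisfies (1) from its own start. The whole run is then safe. ∎

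## 6. Application II: Safe Online Learning

**Theorem 7.** *There is a universal constant $c_1$ such that*
$$\frac{\mathsf C(T)}{120m}-4\sqrt T\ \le\ \mathrm{Reg}(T,\delta)\ \le\ c_1\log T\cdot\Big(\Lambda\,\mathsf C(T/\Lambda)+\sqrt{\Lambda T}\Big).$$

**Remark 1 (Tightness of the Regret Bound).** Since $\mathsf C$ is nondecreasing, the ratio of $\mathrm{Reg}(T,\delta)+\sqrt T$ to $\mathsf C(T)+\sqrt T$ lies between constant multiples of $1/m$ and $\Lambda\log T$. Some power of $\log K$ is unavoidable. Linear bandits with $K=2^{O(d)}$ actions can have regret of order $d\sqrt T$ (Dani et al. 2008), while Corollary 9 gives $\mathsf C(T)=O(\sqrt{dT})$ for large $T$.

**Remark 2 (Very Strict Constraints).** The margin can be polynomially small without affecting tightness. For example, take $s_\theta(\pi)=(V_\theta(\pi)-V_\theta(\pi_0)+T^{-2})/2$. This allows a total loss of at most $1/T$ relative to production.

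### 6.1. Proof of Theorem 7

For a target $v$, call $\sum_{k\le t}(v-r_k)$ the *observed shortfall* and $\sum_{k\le t}(v-V_\theta(\pi_k))$ the *true shortfall*. Their difference is a martingale. Each of its increments lies, conditionally, in an interval of length one.

**Lower Bound:** Take an algorithm that, under every model, is safe and has regret at most $R$ with probability at least $1-\delta$. Fix $\Phi$ and $v\in[0,1]$; other targets contribute nothing to (5). Let $b=R+2\sqrt T$. Let $\tau_1$ be the first time the observed shortfall exceeds $b$, or $T$ if it never does. Take $\pi$ from Lemma 3.

Fix $\theta$ with $V^*_\theta\ge v$, and write $h=h_\pi(\theta,\Phi)$. Let $E$ be the event that the observed shortfall at $\tau$ exceeds $b$. The regret guarantee and the maximal Azuma–Hoeffding inequality give $\mathbb P_\theta(E)\le\delta+e^{-8}$.

Since $\{\tau<T\}\subseteq\{\tau<\tau_1\}\cup E$, inequalities (10) and (11) yield
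$$\mathbb P_{\bar\phi}(\tau<T)\le\tfrac12+60m\bar\tau h.$$
Also $\mathbb P_{\bar\phi}(\tau=T)\le\bar\tau/T$. Adding these bounds gives
$$1\le120m\bar\tau\,(1/T+h).$$

The observed shortfall at $\tau$ is at most $b+1$. Optional stopping therefore gives $\bar\tau(v-V_{\bar\phi}(\pi))\le b+1$. Together with (2) and (3),
$$v-V_\theta(\pi)\le\big(120m(b+1)+\sqrt T\big)(1/T+h).$$
The design $\pi$ does not depend on $\theta$. Hence $\mathsf C(T)\le120m(R+4\sqrt T)$.

**Upper Bound:** If $\Lambda>T$, playing $\pi_0$ suffices. Assume $\Lambda\le T$.

*A finite set of comparators.* Consider the policies supported on at most $m+1$ actions, with probabilities that are multiples of $1/Q$. Mix each with $\pi_0$, giving $\pi_0$ weight $1/(2T)$. Call the resulting policies $q_1,\dots,q_N$. Then $N\le(K(Q+1))^{m+1}$.

The linear program defining $V^*_\theta$ has a solution supported on at most $m+1$ actions. Rounding it changes its value and each margin by at most $(m+1)/Q\le\epsilon/(2T)$. Mixing with $\pi_0$ restores nonnegative margins. Thus the best value $\tilde V_\theta$ among comparators with nonnegative margins satisfies
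$$V^*_\theta-1/T\le\tilde V_\theta\le V^*_\theta.$$

*Pursuing one target.* Let $C=\mathsf C(T/\Lambda)+1$. For $v\le1$, run SafeBet with $U=\Theta$ and
$$U_j=\{\theta:V_\theta(q_j)\ge v,\ s^i_\theta(q_j)\ge0\ \forall i\},\qquad f_j=\frac{v-V_\theta(\pi)}{C}-\frac\Lambda T.$$
Each $U_j$ is convex and contained in $\{\theta:V^*_\theta\ge v\}$, so (5) implies (6).

Put $\sigma=\sqrt{\Lambda T}$ and $H=2\Lambda C+1+\sigma$. By Theorem 2 and the maximal Azuma–Hoeffding inequality, the following hold at all times with probability at least $1-3\zeta$:

1. The run is safe.
2. The observed and true shortfalls differ by at most $\sigma$.
3. If $\tilde V_\theta\ge v$, the true shortfall is at most $1+2\Lambda C$. The observed shortfall is then at most $H$.

*Searching for the target.* Maintain an interval $[x,x+D]$, initially $[0,1]$, with the invariant
$$x\le V^*_\theta,\qquad\tilde V_\theta\le x+D.$$
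While $D>1/T$, start a fresh run with target $v=x+D/2$ and length $\lceil8H/D\rceil$. Abort it as soon as its observed shortfall exceeds $H$.

- If the run aborts, property 3 gives $\tilde V_\theta<v$. Keep the interval $[x,v]$.
- If it finishes, its average policy has nonnegative margins by property 1. By property 2, that policy has value at least $v-(H+\sigma)D/(8H)\ge x+D/4$. Keep the interval $[x+D/4,x+D]$.

Once $D\le1/T$, use the target $x-1/T\le\tilde V_\theta$ for all remaining rounds. The procedure stops whenever it reaches time $T$.

Each update multiplies $D$ by at most $3/4$, so there are at most $I$ runs. Properties 1–3 hold in all of them with probability at least $1-\delta$. On this event the whole procedure is safe.

In a search run, $V^*_\theta-v\le D/2+1/T$, and the true shortfall is at most $H+1+\sigma\le2H$. Any initial segment of the run therefore has regret at most $(4H+2)+2H\le8H$. In the final run, $V^*_\theta-v\le3/T$, so the regret is at most $H+3\le 8H$. The total is at most $8IH$, and
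$$H\le2\Lambda\,\mathsf C(T/\Lambda)+4\sqrt{\Lambda T}.\qquad∎$$

### 6.2. Tabular and Linear Models

We now evaluate the design problems for the tabular and linear models of Zhu and Kveton (2021). Both corollaries use Bernoulli rewards and the conservative constraint. Their proofs are in Appendix E.

**Corollary 8.** *Let the mean rewards range over $\Theta=[1/4,3/4]^K$, and let $\eta=1-\alpha\in(0,1]$. For any $\pi_0$, let $M_k$ be the sum of its $k$ smallest probabilities. With $1/0=\infty$, put*
$$\Psi=\min\Big\{T,\ \sqrt{KT}+\max_{1\le k<K}\min\Big\{\frac k\eta,\sqrt{\frac{kT}{M_k}}\Big\}\Big\}.$$
*Then*
$$\frac{\Psi}{\log K}\ \lesssim\ T\cdot\mathrm{Err}(T,\delta)\ \le\ \mathrm{Reg}(T,\delta)\ \lesssim\ \Psi\,\Lambda\log T.$$

For deterministic $\pi_0$, this recovers the rate of Wu et al. (2016). If every action has probability at least $p$, then $\Psi\lesssim\sqrt{T/p}$ for every $\eta$, consistent with Müller et al. (2025). The formula covers every production policy between these cases. It comes from the water-filling design of Zhu and Kveton, used with exploration mass of order $\min\{1,\eta/\Delta\}$ at accuracy $\Delta$.

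**Remark 3 (Value of Adaptivity).** Let $\pi_0$ be deterministic. A fixed logging policy that is safe for all $\theta$ puts mass at most $2\eta$ outside the default action. To see this, take mean $3/4$ at the default and $1/4$ elsewhere. The two-point construction in Appendix E then forces error of order $\min\{1,\sqrt{K/(\eta T)}\}$. Adaptive safe collection attains $\sqrt{K/T}+K/(\eta T)$ up to logarithms.

**Corollary 9.** *Suppose $\mathcal A$ spans $\mathbb R^d$ and $V_\theta(a)=a^\top\theta$, with $\Theta$ any admissible convex set. Let $G(\pi)=\sum_a\pi(a)aa^\top$ and $g(\pi)=\max_aa^\top G(\pi)^{-1}a$, with $g(\pi)=\infty$ if $G(\pi)$ is singular. Then*
$$\mathsf C(n)\lesssim\sqrt{dn}+\min\big\{d/\epsilon,\sqrt{g(\pi_0)n}\big\}.$$
*Consequently,*
$$\mathrm{Reg}(T,\delta)\lesssim\log T\cdot\Big(\sqrt{d\Lambda T}+\min\big\{d\Lambda/\epsilon,\sqrt{g(\pi_0)\Lambda T}\big\}\Big).$$

## 7. Conclusions

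For convex models, the difficulty of safe learning is determined by a one-round design problem with one reference model per constraint. This accounts for side information and for the exploration that the production policy already performs.

The results have limits. The safety guarantee concerns cumulative expected margins of the deployed policies, and does not cover each round separately. SafeBet may change its policy in every round, and its convex programs can be large. For a nonconvex model, the upper bounds apply to the convex hull but need not be tight. We leave open the corresponding characterizations for few policy updates and for nonconvex models, as well as the optimal dependence on $m$.

# Supplementary and Proofs

## A. Proof of Lemma 1

**A Scalar Inequality:** For all $A,B\ge0$ there is $u\in[1/2,2]$ with
$$A(u-1)+B(1/u-1)\le-\tfrac12(\sqrt A-\sqrt B)^2.\tag{12}$$
If $B\ge4A$, take $u=2$. The left side is $A-B/2$, and the right side is at least $3A/2-B/2$. The case $A\ge4B$ is symmetric. Otherwise take $u=\sqrt{B/A}$, which makes the left side $-(\sqrt A-\sqrt B)^2$.

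**Convexity:** Use the variables $\pi$, $p$ and $z^i_j(a,y)=\pi(a)u^i_j(a,y)$. They range over the compact convex set given by $\pi(a)/2\le z^i_j(a,y)\le2\pi(a)$. In these variables,
$$\mathbb E_{\theta,\pi}[u]=\sum_{a,y}P_\theta(y\mid a)z(a,y),\qquad \mathbb E_{\theta,\pi}[1/u]=\sum_{a,y}P_\theta(y\mid a)\frac{\pi(a)^2}{z(a,y)},$$
with $0/0=0$. So in each of (7) and (8), the left side minus the right side is convex and continuous. By compactness and the minimax theorem, it suffices to make any given finite convex combination of these differences nonpositive.

**Duality:** The differences are affine in $\theta$, and the sets $U$ and $U_j$ are convex. We may therefore merge all terms of (7) with index $i$ into one, with weight $\nu_i$ and model $\phi_i\in U$. If $\nu_i=0$, choose $\phi_i\in U$ arbitrarily. Likewise, merge the terms of (8) with index $j$ into one, with weight $\mu_j$ and model $\theta_j\in U_j$. If $\mu_j=0$, set $u^i_j=1$ and omit $j$.

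Choose $(\pi,p)$ from (6) for the panel $\Phi=(\phi_1,\dots,\phi_m)$. The combination equals
$$\sum_{i,j}X_{ij}-\sum_i\nu_is^i_{\phi_i}(\pi)+\frac12\sum_j\mu_jf_j(\theta_j,\pi,p),\tag{13}$$
where
$$X_{ij}=\nu_iw^i_j\,\mathbb E_{\phi_i,\pi}[u^i_j-1]+\frac{\mu_j}m\,\mathbb E_{\theta_j,\pi}[1/u^i_j-1].$$

Fix $i,j$, and write $x=\nu_iw^i_j$, $x'=\mu_j/m$ and $h=h_\pi(\theta_j,\phi_i)$. Choose $u^i_j(a,y)$ by (12), with $A=xP_{\phi_i}(y\mid a)$ and $B=x'P_{\theta_j}(y\mid a)$. Since $2\sqrt{xx'}\le x+x'$,
$$X_{ij}\le-\tfrac12\big(x+x'-2\sqrt{xx'}(1-h)\big)\le-\tfrac12(x+x')h\le-\frac{\mu_j}{2m}h.$$
The margins in (13) are nonnegative because $\pi\in\mathcal S(\Phi)$. Hence (13) is at most
$$\frac12\sum_j\mu_j\big(f_j(\theta_j,\pi,p)-h_\pi(\theta_j,\Phi)\big)\le0.\qquad∎$$

## B. Proof of Theorem 2

**Safety:** Fix a constraint $i$ and a level $\ell<J$, and drop the index $i$. Let $\lambda=L/(2^\ell\epsilon)$. Let $G_t$ be the sum of the true margins $s_\theta(\pi_k)$ from the start of this level through round $t$. During the level, (7) gives
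$$\mathbb E[\bar W+W_t\mid\mathcal F_{t-1}]\le(\bar W+W_{t-1})(1+\lambda s_\theta(\pi_t))\le(\bar W+W_{t-1})e^{\lambda s_\theta(\pi_t)}.$$
At the start of the level, $W=\bar W$. Thus
$$Z_t=\frac{\bar W+W_t}{2\bar W}e^{-\lambda G_t}$$
is a nonnegative supermartingale starting at one. We stop it in the last round of the level, before $\bar W$ is reset.

Ville's inequality says that such a process ever exceeds $x$ with probability at most $1/x$. Apply it conditionally on the start of the level, with $x=mJ/\zeta=e^L/2$. By a union bound, with probability at least $1-\zeta$,
$$\lambda G_t\ge\log(1+W_t/\bar W)-L$$
for every constraint and throughout every level $\ell<J$.

On this event, $G_t\ge-2^\ell\epsilon$ during level $\ell$, and $G_t\ge2^\ell\epsilon$ when it ends. Round $1$ provides a margin of at least $\epsilon$. By induction, the cumulative margin is at least $2^\ell\epsilon$ when level $\ell$ starts, and it stays nonnegative during that level. Level $J$ never starts, since it would require a cumulative margin of $2^J\epsilon>T$. This proves (1).

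**Score:** Bets are at most $2$, so each level multiplies $W^i$ by at most $2e^{2L}\le e^{3L}$. On the event above, for all $i$ and $t$,
$$\prod_{k=2}^tu^i_{j,k}(a_k,y_k)=NW^i_{j,t}\le Ne^{3JL}.\tag{14}$$

Let $\theta\in U_j$. By the arithmetic–geometric mean inequality and (8),
$$Y_t=\prod_{k=2}^t\Big(e^{f_j(\theta,\pi_k,p_k)/2}\prod_iu^i_{j,k}(a_k,y_k)^{-1/m}\Big)$$
is a nonnegative supermartingale starting at one. With probability at least $1-\zeta$ it never exceeds $1/\zeta$. Taking logarithms and using (14) gives
$$\frac12\sum_{k=2}^tf_j(\theta,\pi_k,p_k)\le\log(N/\zeta)+3JL.\qquad∎$$

## C. Proof of Lemma 3

We first prove a stopped form of Hellinger subadditivity (compare Jayram 2009). For all $\theta,\phi$ and $E\in\mathcal F_\tau$,
$$\mathbb P_\phi(E)\le4\mathbb P_\theta(E)+12\,\mathbb E_\phi\sum_{t\le\tau}h_{\pi_t}(\theta,\phi).\tag{15}$$

Let $h_t=h_{\pi_t}(\theta,\phi)$ and
$$X_t=\prod_{k\le t}\sqrt{P_\theta(y_k\mid a_k)/P_\phi(y_k\mid a_k)}.$$
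Under $\phi$, the conditional mean of $X_t$ is $X_{t-1}(1-h_t)$, and that of $X_t^2$ is at most $X_{t-1}^2$. Hence
$$\mathbb E_\phi[(1-X_t)^2\mid\mathcal F_{t-1}]\le(1-X_{t-1})^2+2X_{t-1}h_t.$$
Let $\kappa$ be the first time that $|1-X_t|\ge1/2$. Summing up to $\min\{\kappa,\tau\}$ gives
$$\tfrac14\mathbb P_\phi(\kappa\le\tau)\le3\,\mathbb E_\phi\sum_{t\le\tau}h_t.$$
On $\{\kappa>\tau\}$ we have $X_\tau^2\ge1/4$. Therefore
$$\mathbb P_\phi(E,\ \kappa>\tau)\le4\,\mathbb E_\phi[X_\tau^2\mathbf 1_E]\le4\mathbb P_\theta(E),$$
which proves (15).

Now define $\pi$ by $\bar\tau\pi=\mathbb E_{\bar\phi}\sum_{t\le\tau}\pi_t$, taking $\pi=\pi_0$ if $\bar\tau=0$. On every path, $\sum_{t\le\tau}s^i_{\phi_i}(\pi_t)\ge0$ for all $i$. Thus $\pi\in\mathcal S(\Phi)$. Inequality (11) follows from (15), linearity of $h$ in the policy, and (3).

The event $\{\tau<\tau_1\}$ is the union of the events
$$E_i=\Big\{\tau<\tau_1,\ \sum_{k\le\tau+1}s^i_{\phi_i}(\pi_k)<0\Big\}\in\mathcal F_\tau.$$
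Safety under $\phi_i$ gives $\mathbb P_{\phi_i}(E_i)\le\delta$. Apply (15) to each $E_i$ and sum over $i$ to get
$$\mathbb P_{\bar\phi}(\tau<\tau_1)\le4m\delta+12m\bar\tau\,h_\pi(\bar\phi,\Phi).$$
Inequality (3) now gives (10). ∎

## D. Proofs of Lemmas 5 and 6

**Lemma 5:** Let $F(\theta)=\max_aV_\theta(a)$. For $\theta,\theta'\in B$ and $x\in[0,1]$, evaluating their common good policy gives
$$xF(\theta)+(1-x)F(\theta')\le F(x\theta+(1-x)\theta')+\Delta.$$
Apply this along a binary tree of depth $\lceil\log_2K\rceil$. For any distribution $\mu$ on $\mathcal A$ and any models $\theta_a\in B$,
$$\sum_a\mu_aF(\theta_a)\le F\Big(\sum_a\mu_a\theta_a\Big)+\Delta\lceil\log_2K\rceil.$$
By the minimax theorem, after merging models attached to the same action,
$$\min_p\sup_{\theta\in B}\operatorname{gap}_\theta(p)=\sup_{\mu,(\theta_a)}\Big[\sum_a\mu_aV_{\theta_a}(a)-F\Big(\sum_a\mu_a\theta_a\Big)\Big].$$
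The claim follows from $V_{\theta_a}(a)\le F(\theta_a)$. ∎

**Lemma 6:** By (4), there are $\pi\in\mathcal S(\Phi)$ and $p$ such that $\operatorname{gap}_\theta(p)\le\Delta$ whenever $h_\pi(\theta,\Phi)\le1/n$.

If $h_\pi(\bar\phi,\Phi)>1/(2n)$, then (3) gives $h_\pi(\theta,\Phi)>1/(8n)$ for every $\theta$. The claim then holds with $p_0$ in place of $p$.

Otherwise, fix $\theta\in U$ and put $x=n\,h_\pi(\theta,\Phi)$. If $x\le1$, there is nothing to prove. If $x>1$, let $\theta'=\bar\phi+(\theta-\bar\phi)/(2x)$. Convexity gives $h_\pi(\theta',\Phi)\le1/n$, so $\operatorname{gap}_{\theta'}(p)\le\Delta$.

The affine function $\psi(\vartheta)=D+V_\vartheta(p_0)-V_\vartheta(p)$ satisfies $\psi(\vartheta)\ge\operatorname{gap}_\vartheta(p)\ge0$ on $U$. Since $\bar\phi\in U$,
$$\operatorname{gap}_\theta(p)\le\psi(\theta)\le2x\,\psi(\theta')\le2x(D+\Delta)\le4Dx.\qquad∎$$

## E. Proofs of Corollaries 8 and 9

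**A Common Design:** Fix $\phi$ and $v$ in (5). By (2), we may replace $V_\theta(\pi)$ by $V_\phi(\pi)$ in the numerator at an additive cost of $\sqrt n$. Let $a^*$ be a best action under $\phi$, and put
$$e(a)=v-V_\phi(a),\qquad\Delta=e(a^*).$$
If $\Delta\le0$, the safe action $a^*$ makes the numerator zero. Assume $\Delta>0$.

Set $\beta=\min\{1,\epsilon/\Delta\}$ if $e(\pi_0)\le2\Delta$, and $\beta=1$ otherwise. Given a policy $\xi$, form $\xi'$ by keeping the fraction $\Delta/e(a)$ of each mass $\xi(a)$ and moving the rest to $a^*$. This reweighting by gaps follows Foster et al. (2021). It ensures $e(\xi')\le2\Delta$.

Let $\pi=(1-\beta)\pi_0+\beta\xi'$. Since $e(\pi_0)\ge\Delta$, both choices of $\beta$ give $e(\pi)\le e(\pi_0)+\epsilon$. Thus $\pi$ is safe under $\phi$. Moreover,
$$e(\pi)\le2\Delta,\qquad\pi(a)\ge\frac{\Delta}{e(a)}\big[(1-\beta)\pi_0(a)+\beta\xi(a)\big].\tag{16}$$

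Every $\theta$ with $V^*_\theta\ge v$ has an action $a$ with $V_\theta(a)-V_\phi(a)\ge e(a)$. If this implies $h_\pi(\theta,\phi)\ge\gamma\Delta^2/2$, then the ratio is at most
$$\frac{2\Delta}{1/n+\gamma\Delta^2/2}\le\min\Big\{\sqrt{\frac{2n}\gamma},\ \frac4{\gamma\Delta}\Big\}.\tag{17}$$

**Tabular Upper Bound:** Here $\epsilon=\eta/4$. Choose $\xi$ by water-filling. The bracket in (16) can be made at least $\gamma$ for every action exactly when
$$\sum_a\big(\gamma-(1-\beta)\pi_0(a)\big)_+\le\beta.$$
The largest such value is
$$\gamma=\min_{1\le k\le K}\frac{\beta+(1-\beta)M_k}{k}.$$
By (2) and (16), $h_\pi(\theta,\phi)\ge\pi(a)e(a)^2/2\ge\gamma\Delta^2/2$.

If $\beta=1$, or the minimum is attained at $k=K$, then $\gamma=1/K$ and (17) is at most $\sqrt{2Kn}$. Otherwise $\gamma\ge\max\{\epsilon/\Delta,M_k\}/k$ for some $k<K$, and (17) is at most $\min\{16k/\eta,\sqrt{2kn/M_k}\}$.

Since also $\mathsf C(T)\le T$, we have $\mathsf C(T)\lesssim\Psi$. Theorem 7 gives the regret bound. Returning the average of the deployed policies shows that $T\cdot\mathrm{Err}\le\mathrm{Reg}$.

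**Tabular Lower Bound:** Fix $k<K$ and $0<\Delta\le1/4$. Let $S$ consist of the $k$ least likely actions under $\pi_0$. Let $\phi$ equal $1/2-\Delta$ on $S$ and $1/2$ elsewhere.

Any $\pi$ that is safe under $\phi$ has $\pi(S)\le M_k+\eta/\Delta$. So some $a\in S$ has
$$\pi(a)\le\min\{1,M_k+\eta/\Delta\}/k.$$
Obtain $\theta$ from $\phi$ by raising the mean of $a$ to $1/2+\Delta$. Then $h_\pi(\theta,\phi)\le4\Delta^2\pi(a)$. Every policy $p$ has $\operatorname{gap}_\phi(p)\ge\Delta p(a)$ and $\operatorname{gap}_\theta(p)\ge\Delta(1-p(a))$. Hence $\mathsf E(n)\ge\Delta/2$ whenever
$$4\min\{\Delta^2,\ M_k\Delta^2+\eta\Delta\}\le k/n.$$

This condition holds for $k=K-1$ and $\Delta=\min\{1/4,\sqrt{(K-1)/(4n)}\}$. It also holds for every $k<K$ and
$$\Delta=\min\Big\{\frac14,\ \frac{k}{8\eta n},\ \sqrt{\frac{k}{8nM_k}}\Big\}.$$
Thus $\mathsf E(200T)\gtrsim\Psi/T$, and Theorem 4 completes the proof of Corollary 8.

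**Linear Model:** The theorem of Kiefer and Wolfowitz (1960) states that every finite spanning set in $\mathbb R^d$ has a design with $g=d$. Let $\xi$ be such a design for the vectors $\sqrt{\Delta/e(a)}\,a$. By (16),
$$a^\top G(\pi)^{-1}a\le\frac{d\,e(a)}{\beta\Delta}.$$
If $a^\top(\theta-\phi)\ge e(a)$, then (2) and the Cauchy–Schwarz inequality give
$$2h_\pi(\theta,\phi)\ge(\theta-\phi)^\top G(\pi)(\theta-\phi)\ge\frac{e(a)^2}{a^\top G(\pi)^{-1}a}\ge\frac{\beta\Delta^2}{d}.$$
So (17) holds with $\gamma=\beta/d$. It is at most $\sqrt{2dn}$ when $\beta=1$, and at most $4d/\epsilon$ when $\beta<1$.

In the latter case $e(\pi_0)\le2\Delta$, so we may instead use $\pi=\pi_0$ if $g(\pi_0)$ is finite. The same calculation gives $\gamma=1/g(\pi_0)$ and the bound $\sqrt{2g(\pi_0)n}$. This proves the bound on $\mathsf C(n)$, and Theorem 7 gives the regret bound in Corollary 9. ∎
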